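\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf The Structure of Bearing-Only Gradient Laws\\ and Minimal Homing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which potentials a robot can descend using bearings alone, and when the average bearing is the only usable summary of a view. Call a memoryless bearing feedback a gradient law if it is conservative for every placement of the landmarks. In every dimension $d\ge2$ and for every field of view below $\pi$, we show that the $C^1$ gradient laws are exactly the sums of one-landmark gradients. For a panoramic camera we also classify the continuous ones: those that need no compass come from mean widths. Additivity is forced even when no potential is assumed. If a smooth homing scheme for four or more landmarks reduces each view to $d$ numbers, responds to every landmark, and never moves away from a nearby home, then in suitable local coordinates these numbers are a sum of one-landmark terms (for $d\ge3$ we assume analyticity or isotropy). With isotropy and unlabeled landmarks they are the average bearing. Finally, a nonzero $C^1$ gradient law that keeps the landmarks within a fixed aperture in every scene cannot home almost globally, and a bearing-only gradient law that strictly confines a formation to a compact set of non-collinear shapes makes an open set of formations expand without bound.
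\end{abstract}

\section{INTRODUCTION}
A camera measures the directions of landmarks well and their distances poorly. In visual homing, a robot must return to a place from which it once recorded these directions, or bearings. A classical solution is the average landmark vector~\cite{lambrinos}: the robot moves along the difference between the current and the recorded average bearing. It works because the sum of the distances to the landmarks cannot be measured, but its gradient can~\cite{moller,tron14}. Tron and Daniilidis~\cite{tron14} found a whole family of potentials with this property, and the construction extends to formations~\cite{tron16}. Each of these potentials has one term per landmark or per edge.

A limited field of view (FOV) has been harder to handle. The navigation functions of~\cite{cowan} use the geometry of the target, and the control barrier functions of~\cite{trimarchi} use bounds on the error of a range estimate. Karimian and Tron~\cite{karimian} point out that gradient methods generally ignore the FOV, and build instead a field from flows tangent and normal to the level sets of the sum of distances. They remark that $d$ numbers give a minimal representation of a home in $\R^d$, and they propose formations with barrier functions as the next step.

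This raises three questions. Are there other potentials with measurable gradients, perhaps coupling several landmarks? Could one of them enforce FOV constraints? And is there a minimal representation that does what the average bearing does, but is essentially different from it?

\noindent\textbf{\emph{Our approach}}.
A property that holds for all ranges must hold for each landmark separately. The resulting differential equations are overdetermined, and we solve them. All feedback below is memoryless, and a gradient law for homing is required to be conservative in every scene.
\begin{enumerate}
\item The $C^1$ gradient laws have potentials $\sum_i h_i(p_i-x)$ with $h_i$ homogeneous of degree one (Theorem~\ref{thm:smooth}). The additive form used in~\cite{tron14} is therefore the general one.
\item With at least four landmarks, a smooth $d$-number scheme that responds to each landmark and does not move away from a nearby home is locally a reparametrized sum of this kind, with convex terms. For $d\ge3$ we assume analyticity or isotropy. Isotropy and unlabeled landmarks single out the average bearing (Theorem~\ref{thm:minimal}). No potential and no additivity are assumed here.
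\item Continuous gradient laws can couple landmarks. For a panoramic camera we find all of them (Theorem~\ref{thm:cont}).
\item A gradient law that preserves an aperture bound in every scene fails to home from an open set of starts, provided that it is $C^1$ and nonzero, or continuous and nonzero at infinity (Theorem~\ref{thm:fov}).
\item On any sensing graph, a gradient formation law that strictly enforces a compact set of non-collinear shapes has an open set of trajectories of unbounded size. So does a compass-free one that makes a non-collinear shape attracting (Theorem~\ref{thm:form}).
\end{enumerate}

We know of no earlier converse to the constructions of~\cite{tron14,tron16}. Progress toward the goal is a standard test of homing methods~\cite{franz}. Epipolar homing~\cite{basri} uses many more than $d$ numbers, the compass-free triangle law of~\cite{basiri} is not of gradient type, and the gradient law of~\cite{chan} observes discs rather than points, so these fall outside our hypotheses. Our identity~\eqref{eq:john} is the ultrahyperbolic system of John~\cite{john}, and solving it by Fourier transform is a classical idea of integral geometry. Items 2, 3 and 5 are analogous to the Pitman--Koopman--Darmois theorem~\cite{koopman}, Hadwiger's theorem~\cite{hadwiger} and Earnshaw's theorem~\cite{earnshaw}, respectively, although we use none of the three.

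\section{NOTATION AND PRELIMINARIES}
Let $d\ge2$ and $k\ge2$. A \emph{scene} is a list of landmarks $p_1,\dots,p_k\in\R^d$, which may coincide. For a robot at $x$ we write $y_i=p_i-x$ and $u_i=y_i/\|y_i\|$, and we call $u=(u_1,\dots,u_k)$ the \emph{view}. Bearings are expressed in a fixed frame, so a compass is available. We set $P(v)=I_d-vv^\T/\|v\|^2$.

The \emph{aperture} of a view is the opening angle of the narrowest circular cone that contains it. Fix $0<\phi<\pi$, and let $\cV$ be the set of views of aperture less than $\phi$. These are the views available to a freely rotating camera with FOV $\phi$. The \emph{free space} of a scene consists of the positions whose view lies in $\cV$. We write $\cV^\circ$ for $\cV$ without the diagonal views $(w,\dots,w)$, which cannot determine a position.

Sliding every $u_j$ toward $u_1$ retracts $\cV$ onto the diagonal, so $\cV$ is simply connected for $d\ge3$. For $d=2$ its universal cover is the convex set of angles $\{\theta\in\R^k:|\theta_i-\theta_j|<\phi\}$. Functions on this cover, or on the universal cover of $\R^2\setminus\{0\}$, are called \emph{unwrapped}. For $k\ge4$ the diagonal has codimension at least three, so $\cV^\circ$ (unwrapped if $d=2$) is also connected and simply connected.

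A function of the view is regarded as a function of $(y_1,\dots,y_k)$ that is homogeneous of degree zero in each $y_i$. Homogeneity always refers to positive factors. We write $\partial_i$ for the Jacobian in $y_i$, and $\partial_{ia}$ for the derivative in its $a$-th coordinate.

\begin{definition}\label{def:grad}
A \emph{gradient law} is a continuous map $F:\cV\to\R^d$ such that, in every scene, $F(u(x))=-\nabla U(x)$ for some function $U$ on the free space. A \emph{panoramic} gradient law is defined in the same way with $(\Sp)^k$ in place of $\cV$.
\end{definition}

The map $F$ may depend arbitrarily on a recorded view and may be unbounded. It must remain conservative when the scene does not match the recorded view, as the laws of~\cite{lambrinos,tron14} do.

\begin{lemma}\label{lem:sep}
Let $F$ be a gradient law, panoramic or not, and fix all $y_j$ with $j\ne i$. Then $y_i^\T F$ is $C^1$ in $y_i$, and
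\begin{equation}\label{eq:sep}
\nabla_{y_i}(y_i^\T F)=F.
\end{equation}
\end{lemma}
\begin{proof}
Take $p_i=0$ and $p_j=sy_j$ for $j\neq i$, and let $s\to\infty$. The field at $x=-y_i$ converges to $F(y)$, locally uniformly in $y_i$. Loop integrals vanish in the limit, so $F=\nabla_{y_i}\chi$ for some $\chi$. Since $F$ is constant on rays, $\chi(2y_i)-2\chi(y_i)$ has zero gradient and equals $y_i^\T F-\chi(y_i)$. This gives~\eqref{eq:sep}.
\end{proof}

For $F$ of class $C^1$, equation~\eqref{eq:sep} says that $y_i^\T\partial_iF=0$.

\begin{lemma}\label{lem:slide}
Let $F$ be $C^1$ on $\cV$, or smooth on $\cV^\circ$ with $k\ge3$. If $y_i^\T\partial_iF=0$ for every $i$, then
\begin{equation}\label{eq:add}
F(u)=\sum_{i=1}^k\nabla h_i(u_i),
\end{equation}
where each $h_i$ is homogeneous of degree one and $C^2$ away from the origin. For $d=2$ the $h_i$ are unwrapped, and $F$ may be unwrapped too.
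\end{lemma}
\begin{proof}
The hypothesis gives~\eqref{eq:sep}, so every matrix $\partial_jF$ is symmetric. For $j\ne i$ we obtain, in the sense of distributions,
\[
\sum_b y_{ib}\,\partial_{jb}\partial_{ia}F_c
=\sum_b y_{ib}\,\partial_{jc}\partial_{ia}F_b
=\partial_{jc}(y_i^\T\partial_{ia}F)=0.
\]
Hence the continuous matrix $\partial_iF$ is constant along $t\mapsto y_j+ty_i$. As $t$ runs from $0$ to $\infty$, the bearing $u_j$ slides to $u_i$ and the view stays in $\cV$. Thus $\partial_iF$ is unchanged when $u_j$ is replaced by $u_i$, and so it does not depend on $u_j$. On $\cV^\circ$ this argument applies wherever a third bearing differs from $u_i$, and $\partial_j\partial_iF=0$ follows everywhere by density.

The slice $\{u\in\cV:u_i=w\}$ is star-shaped about $(w,\dots,w)$. For $k\ge3$ it stays connected when that point is removed. Therefore $\partial_iF$ depends on $y_i$ alone. The form $\partial_iF\,\dd y_i$ is closed, so it has a primitive $g_i$ on $\Sp$ (unwrapped if $d=2$). After adjusting a constant, $F=\sum_ig_i(u_i)$. Finally, $h_i(y)=y^\T g_i(y)$ has gradient $g_i$ by the hypothesis.
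\end{proof}

\section{BEARING-ONLY HOMING}
\begin{problem}
Describe the gradient laws and the homing schemes that use a minimal representation of a view. Decide whether a gradient law can both keep the landmarks in sight and bring the robot home.
\end{problem}

\subsection{Differentiable gradient laws}

\begin{theorem}\label{thm:smooth}
A $C^1$ map $F:\cV\to\R^d$ is a gradient law if and only if it has the form~\eqref{eq:add} with $h_i\in C^2(\R^d\setminus\{0\})$ homogeneous of degree one. A potential is then $U(x)=\sum_ih_i(p_i-x)$.
\end{theorem}
\begin{proof}
Sufficiency follows by differentiating $U$. Necessity follows from Lemmas~\ref{lem:sep} and~\ref{lem:slide}, except that for $d=2$ we must show that the $h_i$ are single-valued. Their Hessians are periodic, so $\nabla h_i$ gains a constant vector $c_i$ in one turn. Along a large circle starting at $x$, the function $U$ gains $\sum_ic_i^\T(p_i-x)$. This must vanish in every scene, so every $c_i$ is zero.
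\end{proof}

In particular, a $C^1$ gradient law extends to all views and is bounded. It cannot contain a barrier that blows up at the edge of the FOV.

\subsection{Minimal homing schemes}
We now drop the assumption that a potential exists.

\begin{definition}
A \emph{scheme with $q$ numbers} consists of a smooth descriptor $m:\cV^\circ\to\R^q$ and a smooth $\R^d$-valued map $f$, defined near $\{(z,z):z\in m(\cV^\circ)\}$, with $f(z,z)=0$. Its command is $f(m(u),m(u^*))$, where $u^*$ is the view from the home $x^*$. Let $G(z)$ be the Jacobian of $f$ in its first argument at $(z,z)$, and set
\[
M_i=G(m)\,\partial_im .
\]
The scheme is:
\begin{enumerate}
\item \emph{responsive} if every $M_i$ has rank $d-1$ on $\cV^\circ$;
\item \emph{homeward} if, in every scene and for every home with $u^*\in\cV^\circ$, we have $(x^*-x)^\T f\ge0$ for $x$ near $x^*$;
\item \emph{isotropic} if $q=d$, $m(Ru)=Rm(u)$ and $f(Rz,Rz')=Rf(z,z')$ for all $R\in O(d)$.
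\end{enumerate}
\end{definition}

Responsiveness means that a small displacement of any one bearing changes the command to first order.

\begin{theorem}\label{thm:minimal}
Let $k\ge4$. A responsive homeward scheme has $q\ge d$. Suppose that $q=d$ and, if $d\ge3$, that the scheme is real-analytic or isotropic. Then there are a smooth function $\psi$ and a map $F$ of the form~\eqref{eq:add}, with every $\nabla^2h_i(y)$ positive definite on $y^\perp$, such that
\begin{equation}\label{eq:main}
G(m)\,\dd m=e^{\psi}\,\dd F\quad\text{on }\cV^\circ .
\end{equation}
For $d=2$ the functions $\psi$ and $h_i$ are unwrapped. Consequently, near every view $m$ and $F$ differ by a diffeomorphism between open subsets of $\R^d$, and the command is
\[
e^{\psi(u^*)}\big(F(u)-F(u^*)\big)+O(\|u-u^*\|^2).
\]
If the scheme is isotropic, we can take $F=\sum_iw_iu_i$ with constants $w_i>0$. If $m$ is also invariant under relabeling of the landmarks, we can take $F=\frac1k\sum_iu_i$.
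\end{theorem}

The main task is to show that the unknown gain $G$ is a Jacobian up to a scalar factor.

\begin{proof}
\emph{Step 1: one landmark at a time.}
In the scene $p_i=x^*+r_iu_i^*$, the command at $x^*-\epsilon e$ is $\epsilon Je+O(\epsilon^2)$, where $J=\sum_ir_i^{-1}M_i(u^*)$. Hence $e^\T Je\ge0$ for all $r_i>0$, and so $M_i+M_i^\T\succeq0$ for each $i$. Homogeneity gives $M_iy_i=0$. The quadratic form of $M_i+M_i^\T$ thus vanishes at $y_i$, so $y_i$ lies in its kernel, and
\begin{equation}\label{eq:left}
y_i^\T M_i=0 .
\end{equation}
By responsiveness the range of $M_i$ is $u_i^\perp$. Two distinct bearings give distinct hyperplanes, so $G\,\dd m$ is onto and $q\ge d$.

Let $q=d$. Then $m$ is a submersion onto a connected open set $\Omega$, on which $G$ is invertible. Consider the vector-valued one-forms
\[
\Theta=G(z)\,\dd z,\qquad \vartheta=m^*\Theta=\sum_iM_i\,\dd y_i .
\]
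At each $z$, define a skew bilinear map $T$ by $\dd\Theta(X,Y)=T(\Theta X,\Theta Y)$. Put $\ell(v)=\tr T(v,\cdot)/(d-1)$ and $\omega=\ell\circ\Theta$.

\emph{Step 2: we claim that}
\begin{equation}\label{eq:lee}
\dd\Theta=\omega\wedge\Theta .
\end{equation}
It suffices to show that $T(v,v')$ always lies in the span of $v$ and $v'$. Indeed, $T(v,\cdot)$ then kills $v$ and acts on $\R^d/\R v$ as a scalar, which must be $\ell(v)$. Skew symmetry gives $T(v,v')=\ell(v)v'-\ell(v')v$, which is~\eqref{eq:lee}. For $d=2$ the span condition is automatic.

Let $d\ge3$ and let the scheme be analytic. Evaluate $\dd\vartheta$ on a constant displacement $a$ of $y_1$ and a constant displacement $b$ of $y_2$:
\[
T(M_1a,M_2b)=(a^\T\nabla_{y_1})M_2b-(b^\T\nabla_{y_2})M_1a .
\]
By~\eqref{eq:left}, the first term on the right is orthogonal to $u_2$ and the second is orthogonal to $u_1$. At a view with $u_1=u_2=w$ we conclude that
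\begin{equation}\label{eq:tors}
w^\T T(v,v')=0\quad\text{for all }v,v'\perp w .
\end{equation}
Choose such a view with $u_3\ne u_4$, and call its descriptor and repeated bearing $z_0$ and $w_0$. There $m$ is a submersion in $(u_3,u_4)$ alone. By the implicit function theorem, every pair $(z,w)$ near $(z_0,w_0)$ comes from a view with $u_1=u_2=w$ and $m=z$. So, for $z$ near $z_0$, equation~\eqref{eq:tors} holds for an open set of $w$. Since $w^\T T(P(w)v,P(w)v')$ is rational in $w$, it holds for all $w$. This is the span condition. Hence~\eqref{eq:lee} holds near $z_0$, and on $\Omega$ by analyticity.

If instead $d\ge3$ and the scheme is isotropic, then $G(z)$ commutes with the stabilizer of $z$. For $r=\|z\|>0$ this gives $G=\alpha(r)I_d+\beta(r)zz^\T$ with $\alpha\neq0$, so
\[
\dd\Theta=(\alpha'-r\beta)\,\dd r\wedge\dd z
=\alpha^{-1}(\alpha'-r\beta)\,\dd r\wedge\Theta .
\]
The span condition follows, and~\eqref{eq:lee} extends to $z=0$ by continuity if $0\in\Omega$.

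\emph{Step 3: $\omega$ is closed.}
Differentiating~\eqref{eq:lee} gives $\dd\omega\wedge\Theta_a=0$ for every component $\Theta_a$. These components form a basis of one-forms, so $\dd\omega=0$ if $d\ge3$.

For $d=2$, write $\vartheta=\sum_ia_in_i\,\dd\theta_i$, where $n_i=\dd u_i/\dd\theta_i$ and $a_i>0$. Write also $m^*\omega=\sum_i\omega_i\,\dd\theta_i$. The pullback of~\eqref{eq:lee} reads
\[
\frac{\partial a_j}{\partial\theta_i}n_j-\frac{\partial a_i}{\partial\theta_j}n_i
=\omega_ia_jn_j-\omega_ja_in_i\quad(i\ne j).
\]
Where the bearings are pairwise distinct, this gives $\omega_j=\partial\log a_3/\partial\theta_j$ for $j=1,2$. Hence $\dd\omega$ vanishes on the basis $\partial m/\partial\theta_1,\partial m/\partial\theta_2$. Such views are dense, so $\dd\omega=0$.

\emph{Step 4: integration.}
The domain $\cV^\circ$, unwrapped if $d=2$, is simply connected. Thus $m^*\omega=\dd\psi$ for some $\psi$. By~\eqref{eq:lee} the form $e^{-\psi}\vartheta$ is closed, so it equals $\dd F$ for some $F$. This is~\eqref{eq:main}. By~\eqref{eq:left} and Lemma~\ref{lem:slide}, $F$ has the form~\eqref{eq:add}. The symmetric matrix $\nabla^2h_i=e^{-\psi}M_i$ is positive semidefinite of rank $d-1$. The submersions $m$ and $F$ have the same kernels, so locally they differ by a diffeomorphism. The formula for the command is Taylor's formula.

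\emph{Step 5: symmetry.}
Equation~\eqref{eq:lee} determines $\omega$ uniquely. In the isotropic case $R^*\Theta=R\Theta$, so every reflection $R$ preserves $\omega$. Then $\psi\circ R-\psi$ is constant, and the constant is zero because $R$ is an involution. For $d=2$ we use the lifted reflections $\theta_i\mapsto c-\theta_i$. Reflections generate the group, so
\[
\nabla^2h_i(Ry)=R\,\nabla^2h_i(y)R^\T
\]
for all $R$. Hence $\nabla^2h_i(y)=w_iP(y)/\|y\|$, and $F=\sum_iw_iu_i$ up to a constant. If $m$ is invariant under transpositions of labels, the same argument shows that they preserve $\psi$. The $w_i$ are then equal, and a common factor can be absorbed into $e^\psi$.
\end{proof}

Conversely, if the $h_i$ are convex on $\R^d$, then $F(u)-F(u^*)$ is homeward at any distance from home. This follows from $x^*-x=y_i-y_i^*$ and the monotonicity of $\nabla h_i$.

\begin{remark}
The homeward hypothesis can be replaced by stability under unknown inertia. Suppose that every home with $u^*\in\cV^\circ$ is a stable equilibrium of $\ddot x=-\lambda_0\dot x+Kf$, in every scene and for every symmetric $K\succ0$. If $e^\T Je<0$, some such $K$ satisfies $KJe=-e$. The linearization then has as an eigenvalue the positive root of $s^2+\lambda_0s-1$. So $e^\T Je\ge0$, which is all that the proof uses.
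\end{remark}

\subsection{Continuous gradient laws}
Lemma~\ref{lem:slide} needs differentiability where two bearings coincide. Without it new laws appear. For nonempty $I\subseteq\{1,\dots,k\}$ and a smooth function $g$ on $\Sp$, define
\begin{align}
F_{I,g}(u)&=\int_{\Sp}\xi\,g(\xi)\prod_{i\in I}\sign(\xi^\T u_i)\,\dd\xi,\\
W_I(x)&=\int_{\Sp}\max\Big(\xi^\T x,\ \max_{i\in I}\xi^\T p_i\Big)\dd\xi .
\end{align}
Up to a constant factor, $W_I$ is the mean width of the convex hull of the robot and the landmarks in $I$. A law is \emph{compass-free} if $F(Ru)=RF(u)$ for all $R\in SO(d)$.

\begin{theorem}\label{thm:cont}
The panoramic gradient laws are exactly the uniform limits of maps
\begin{equation}\label{eq:rep}
\sum_i\nabla h_i(u_i)+\sum_{|I|\ge2}F_{I,g_I}(u),
\end{equation}
with $g_I$ smooth and $h_i\in C^1(\R^d\setminus\{0\})$ homogeneous of degree one. The compass-free ones are exactly those with potential $\sum_Ic_IW_I$, for constants $c_I$.
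\end{theorem}

We use three standard facts on distributions~\cite[Secs.~2.3, 3.1, 3.2]{hormander}. A distribution annihilated by a system of coordinates transverse to a submanifold is the push-forward of a unique distribution on that submanifold. A distribution supported at the origin has a polynomial Fourier transform. The distributions of degree $-1$ are spanned on $\R$ by $\delta(t)$ and the principal value $1/t$, and on $\R\setminus\{0\}$ by $1/t$ and $1/|t|$.

\begin{proof}
For fixed $\xi$, the field $\xi\prod_{i\in I}\sign(\xi^\T(p_i-x))$ is the weak gradient of a Lipschitz function of $\xi^\T x$. Also, $F_{I,g}$ is continuous by dominated convergence. So~\eqref{eq:rep} is a gradient law. Uniform limits preserve the vanishing of loop integrals.

Conversely, let $F$ be a panoramic gradient law. It is a bounded function on $(\R^d)^k$, with Fourier transform $\widehat F(\eta_1,\dots,\eta_k)$. By Lemma~\ref{lem:sep}, $F$ is the weak gradient in $y_i$ of the Lipschitz function $y_i^\T F$. Therefore
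\[
\eta_{ia}\widehat F_b=\eta_{ib}\widehat F_a\quad\text{for all }i,a,b.
\]
On $\{\eta_i\ne0\}$ this gives $\widehat F=\eta_i\mu$ for a scalar distribution $\mu$, and then $P(\eta_i)\eta_j\,\mu=0$ for $j\neq i$. The vectors $P(\eta_i)\eta_j\in\eta_i^\perp$ are transverse coordinates for the manifold of rank-one tuples. That manifold is doubly covered by
\[
\Pi(\xi,t)=(t_1\xi,\dots,t_k\xi),\qquad \xi\in\Sp,\ t\in\R^k\setminus\{0\}.
\]
Hence, away from the origin, $\widehat F=\Pi_*(\xi\nu)$ for a unique scalar distribution $\nu$ that is odd under $(\xi,t)\mapsto(-\xi,-t)$.

Since $F$ is invariant under scaling of each $y_j$, the distribution $\nu$ has degree $-1$ in each $t_j$. On $\{t_i\ne0\}$ it is therefore a finite sum of tensor products. Each product has a distribution in $\xi$, a factor $1/t_i$ or $1/|t_i|$, and a factor $\delta(t_j)$ or $1/t_j$ for every $j\ne i$. Compare the expansions for $i$ and $j$ on $\{t_it_j\neq0\}$. A term containing $|t_i|^{-1}t_j^{-1}$ is absent from the second expansion, so it vanishes. The terms containing $t_i^{-1}t_j^{-1}$ agree. Thus
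\[
\nu=\nu'+\sum_{|I|\ge2}\nu_I(\xi)\prod_{i\in I}\frac1{t_i}\prod_{j\notin I}\delta(t_j),
\]
where $t_it_j\nu'=0$ whenever $i\ne j$.

Replace $F$ by $\int\chi(R)R^\T F(Ru)\,\dd R$, where $\chi$ is a smooth approximate identity on $SO(d)$. This is a gradient law uniformly close to $F$. Its coefficients $\nu_I$ are smooth, because they are the original ones convolved with $\chi$. The inverse Fourier transform of $1/t$ is a multiple of the sign function. So the term indexed by $I$ is, away from the origin, the transform of $F_{I,g_I}$, with $g_I$ a constant multiple of $\nu_I$.

Let $F'=F-\sum_{|I|\ge2}F_{I,g_I}$. For $i\ne j$, the distribution $\eta_{ia}\eta_{jb}\widehat{F'}$ is supported at the origin. Thus $\partial_{ia}\partial_{jb}F'$ is a polynomial. It is homogeneous of degree $-2$, so it is zero. Hence $F'$ is a sum of continuous functions of single bearings. After taking real parts, Lemma~\ref{lem:sep} shows that each of them is some $\nabla h_i$. This proves the first claim.

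If $F$ is compass-free, average its approximations~\eqref{eq:rep} over $SO(d)$. Each $g_I$ becomes constant, and each $\nabla h_i$ becomes a multiple of $u_i$, and hence of $F_{\{i\},1}$. So $F$ lies in the span of the $F_{I,1}$, which is finite-dimensional and therefore closed. Every element of this span is compass-free. Finally,
\[
\nabla W_I=\int_{\Sp}\xi\prod_{i\in I}\frac{1-\sign(\xi^\T u_i)}2\,\dd\xi .
\]
Expanding the product shows, by induction on $|I|$, that the $\nabla W_I$ have the same span.
\end{proof}

\begin{remark}
Let $I$ contain all landmarks. In the plane, $-\nabla W_I$ is the sum of the two outermost bearings of a view in $\cV$, which is not of the form~\eqref{eq:add} for $k\ge3$. Since $W_I$ is convex, the descriptor $\sum_iu_i-\nabla W_I$ with $f(z,z^*)=z-z^*$ is homeward. So differentiability cannot be dropped from Theorem~\ref{thm:smooth}, and nonsmooth homeward descriptors can couple landmarks.
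\end{remark}

\subsection{Field of view constraints}
We consider either $\dot x=F$, or the damped double integrator $\ddot x=-\lambda_0\dot x+F$ of~\cite{karimian}, with $\lambda_0>0$, started at rest. Let $0<\alpha<\phi$. We say that $F$ \emph{guards} $\alpha$ if, in every scene, every solution that starts with aperture at most $\alpha$ keeps it at most $\alpha$. As in Definition~\ref{def:grad}, this includes scenes that do not match the recorded view.

\begin{theorem}\label{thm:fov}
Let $F$ be a gradient law that guards $\alpha$. Suppose that $F(w,\dots,w)\ne0$ for some $w$, or that $F$ is $C^1$ and not identically zero. Then, in every scene and for every $x^*$ in its free space, there is a nonempty open set of starting positions of aperture less than $\alpha$ from which no solution converges to $x^*$.
\end{theorem}

The reason is that the mean pull toward the landmarks has the same sign at every aperture.

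\begin{proof}
Let $H(y)=y^\T F(y,\dots,y)$, and let $\bar H$ be its mean on $\Sp$. Fix $i$, and let $F_2(v,w)$ be the value of $F$ when $u_i=v$ and all other bearings equal $w$. By letting landmarks coincide, we see that Lemma~\ref{lem:sep} applies to $F_2$, and that $\nabla H(y)=F(y,\dots,y)$.

Let $\mu_1(\theta)$ and $\mu_2(\theta)$ be the means of $v^\T F_2$ and $w^\T F_2$ over all pairs of unit vectors at angle $\theta$. When $v$ turns away from $w$, we have $\sin\theta\,\dd v/\dd\theta=v\cos\theta-w$. So~\eqref{eq:sep} gives $\mu_1'\sin\theta=\mu_1\cos\theta-\mu_2$, and likewise with the indices exchanged. Adding the two equations and integrating,
\begin{equation}\label{eq:pull}
\mu_1(\theta)+\mu_2(\theta)=(1+\cos\theta)\bar H,\qquad 0\le\theta<\phi .
\end{equation}

Now let $v,w$ be at angle $\alpha$, with the landmarks at ranges $r$ and $r'$. The initial derivative of $v^\T w$ (the second derivative, for the double integrator) is
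\[
-\,w^\T P(v)F_2/r-v^\T P(w)F_2/r' .
\]
It must be nonnegative for all $r,r'>0$, so
\begin{equation}\label{eq:guard}
w^\T P(v)F_2\le0,\qquad v^\T P(w)F_2\le0 .
\end{equation}
The sum of the left sides is $(1-\cos\alpha)(v+w)^\T F_2$. Hence $\bar H\le0$ by~\eqref{eq:pull}.

We claim that $H\not\equiv0$. This is immediate under the first hypothesis. Suppose that $F$ is $C^1$ and $H\equiv0$. Then~\eqref{eq:pull} forces equality in~\eqref{eq:guard}, so $F_2\perp v,w$ on the hypersurface of pairs at angle $\alpha$. The function $w^\T F_2$ vanishes on this hypersurface. By~\eqref{eq:sep}, so does its derivative when $w$ moves in the transverse direction $P(w)v$. Its whole differential therefore vanishes there. Differentiating in $v$ and using Theorem~\ref{thm:smooth} gives $\nabla^2h_i(v)w=0$ for all $w$ at angle $\alpha$ from $v$. Since also $\nabla^2h_i(v)v=0$, the Hessian vanishes. As $i$ was arbitrary, $F$ is constant and equal to $\nabla H=0$. This proves the claim.

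It follows that $H(w)<0$ for some unit vector $w$. In any scene the view from $-sw$ tends to $(w,\dots,w)$ as $s\to\infty$, and $\frac{\dd}{\dd s}U(-sw)\to H(w)$. So there is an open set of distant positions with $U<U(x^*)$. Along solutions $U$, respectively $U+\frac12\|\dot x\|^2$, does not increase. No solution from these positions converges to $x^*$.
\end{proof}

\section{BEARING-ONLY FORMATIONS}
Let $x=(x_1,\dots,x_n)$ be a configuration of $n\ge3$ agents in $\R^d$. Its \emph{shape} is its class under translations, rotations and dilations. Its \emph{size} is $\sigma=(\sum_i\|x_i-\bar x\|^2)^{1/2}$, where $\bar x$ is the centroid. Let $X$ be a connected open set of collision-free configurations that is a union of shapes. A disconnected domain can be treated one component at a time. In this section $\partial_{ia}$ refers to $x_i$.

\begin{definition}
A \emph{gradient formation law} is a system $\dot x=-\nabla U$ with $U\in C^1(X)$, in which each $\nabla_{x_i}U$ depends only on the bearings of the other agents from agent $i$. It is \emph{compass-free} if $\nabla U$ commutes with rotations.
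\end{definition}

This covers every fixed sensing graph, and it allows barriers at the boundary of $X$.

The field $\nabla U$ is invariant under translations and dilations. Translating $x$ thus changes $U$ by an amount independent of $x$, so $c=\sum_i\nabla_{x_i}U$ is constant. Subtracting $c^\T\bar x$ from $U$ removes a common drift and affects neither shape nor size. As in Lemma~\ref{lem:sep}, $x^\T\nabla U-U$ is constant. We therefore normalize $U$ to be translation invariant and homogeneous of degree one. For a compass-free law, $c=0$ and $U=x^\T\nabla U$ is rotation invariant.

Put $Q=U/\sigma$. Since $\|\nabla\sigma\|=1$ and $\nabla\sigma^\T\nabla U=Q$, solutions satisfy
\begin{equation}\label{eq:shape}
\dot\sigma=-Q,\qquad \dot Q=-\|\nabla U-Q\nabla\sigma\|^2/\sigma .
\end{equation}

\begin{lemma}\label{lem:earn}
Let $U$ be the normalized potential of a compass-free gradient formation law. If $Q$ has a local minimum of value $\lambda\ge0$ at a non-collinear $x$, then $\lambda=0$ and $U(Ax_1,\dots,Ax_n)=0$ for all matrices $A$ near $I_d$.
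\end{lemma}
\begin{proof}
Fix $i$ and write $F=-\nabla_{x_i}U$ as a function of the $y_j=x_j-x_i$. Its curl in $x_i$ vanishes, so $\sum_{j\ne i}(\partial_{ja}F_b-\partial_{jb}F_a)=0$ in the sense of distributions. The $j$-th summand has degree $-1$ in $y_j$ and degree zero in the other variables. Applying $y_j^\T\nabla_{y_j}$ shows that it vanishes. Hence
\begin{equation}\label{eq:john}
\partial_{ia}\partial_{jb}U=\partial_{ib}\partial_{ja}U\quad\text{for all }i,j,a,b.
\end{equation}

Let $L_{ab}=\sum_ix_{ib}\partial_{ia}$ and $\cE=\sum_aL_{aa}$. Then
\[
\sum_{a,b}L_{ab}L_{ba}=d\,\cE+\sum_{i,j,a,b}x_{ib}x_{ja}\,\partial_{ia}\partial_{jb}.
\]
On solutions of~\eqref{eq:john}, the last sum equals $\cE^2-\cE$. The $L_{ab}$ generate the linear action $x\mapsto Ax$, so the resulting identity passes to $\Psi(A)=U(Ax)$, with $L_{ab}=\sum_cA_{bc}\,\partial/\partial A_{ac}$. To justify this for $U\in C^1$, mollify $U$ locally, which preserves~\eqref{eq:john}, and take the limit in distributions.

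Homogeneity gives $\cE\Psi=\Psi$, and rotation invariance gives $L_{ab}\Psi=L_{ba}\Psi$. Therefore
\[
\Delta\Psi=d\,\Psi,\qquad\text{where }\Delta=\sum_{a,b}L_{ab}^2 .
\]
The $L_{ab}$ form a frame near $I_d$, so $\Delta$ is elliptic, and $\Psi$ is smooth by elliptic regularity.

Take $\bar x=0$ and let $\Sigma=\sum_ix_ix_i^\T$. From $L_{ab}\sigma=\Sigma_{ab}/\sigma$ we compute
\[
(\Delta-d)\sigma=\sigma\Big(1-\frac{\tr(\Sigma^2)}{(\tr\Sigma)^2}\Big),
\]
which is positive because $\Sigma$ has rank at least two. The function $\Psi(A)-\lambda\sigma(Ax)$ has a local minimum of value zero at $I_d$, so $\Delta-d$ applied to it is nonnegative there. This forces $\lambda=0$. Now $\Psi$ is a nonnegative solution of $(\Delta-d)\Psi=0$ with an interior zero. By the strong maximum principle~\cite[Thm.~3.5]{gilbarg}, it vanishes near $I_d$.
\end{proof}

Let $\beta_1,\dots,\beta_N\in C^1(X)$ depend only on the shape, and let $\cS=\{x\in X:\beta_l(x)\ge0\text{ for all }l\}$. A law \emph{strictly enforces} $\cS$ if $\dot\beta_l>0$ at every point of $\cS$ where $\beta_l=0$.

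\begin{theorem}\label{thm:form}
Suppose that a gradient formation law satisfies one of the following conditions:
\begin{enumerate}
\item it strictly enforces a nonempty set $\cS$ whose shapes form a compact set and are all non-collinear;
\item it is compass-free, and every maximal solution starting near some non-collinear $x^*$ converges in shape to $x^*$.
\end{enumerate}
Then $\sigma(t)\to\infty$ for all solutions from a nonempty open set. This set can be taken inside $\cS$ in the first case, and to be a neighborhood of $x^*$ in the second.
\end{theorem}
\begin{proof}
Consider a solution with $Q(0)<0$ whose shape stays in a compact set. Its speed is bounded, and $\dot\sigma\ge-Q(0)$ by~\eqref{eq:shape}. So it exists for all time and $\sigma\to\infty$. In both cases the shapes stay in a compact set, and it remains to find an open set on which $Q<0$.

In the first case, let $\bar U(x)$ be the mean of $U(Rx)$ over $R\in SO(d)$. It is the normalized potential of a compass-free law. That law also strictly enforces $\cS$, because the $\beta_l$ are rotation invariant. Let $x$, with $\bar x=0$, minimize $\bar U/\sigma$ on $\cS$, with value $\lambda$.

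Suppose that some $\beta_l$ vanishes at $x$. Then $\nabla\bar U$ is not a multiple of $\nabla\sigma$, since dilations preserve $\beta_l$. A short step along $-\nabla\bar U$ stays in $\cS$ and, by~\eqref{eq:shape}, lowers $\bar U/\sigma$. This is impossible, so every minimizer is interior to $\cS$.

Suppose that $\lambda\ge0$. By Lemma~\ref{lem:earn}, $\lambda=0$ and the set
\[
\{A:\det A>0,\ Ax\in\cS,\ \bar U(Ax)=0\}
\]
is open. By compactness it is also closed in the connected set $\{\det A>0\}$, so it is all of that set. Let $A$ tend to a rank-one matrix that does not annihilate $x$. Compactness then yields a collinear shape in $\cS$, a contradiction. Hence $\lambda<0$, and $U<0$ near $Rx$ for some rotation $R$.

In the second case, $Q$ is a continuous function of the shape and does not increase along solutions. So it has a local minimum at $x^*$. Suppose that $Q(x^*)\ge0$. By Lemma~\ref{lem:earn}, every $Ax^*$ with $A$ near $I_d$ is a local minimum of $U$, and hence an equilibrium. A suitable small shear changes the shape of $x^*$, which contradicts convergence. Thus $Q<0$ near $x^*$.
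\end{proof}

\begin{remark}
The first case includes the natural FOV specification. Take an undirected sensing graph with an odd cycle, such as a triangle. Require each agent to see any two of its neighbors within an angle $\phi<\pi$, and require $\|x_i-x_j\|\ge\epsilon\sigma$ for all pairs, with $\epsilon>0$. The admissible shapes form a compact set. None is collinear, since on a line some agent of the odd cycle lies between its two neighbors. Hence no gradient formation law, even with a compass, strictly enforces these constraints and converges to a configuration from almost every admissible start.
\end{remark}

\section{CONCLUSIONS}
Summing one vector per landmark is forced for $C^1$ gradient laws. With four or more landmarks it is also forced, up to local coordinates, for responsive homeward schemes with $d$ numbers, assumed analytic or isotropic when $d\ge3$. Within the stated models, gradient laws cannot combine FOV guarantees with almost global convergence, which supports the turn to directly designed vector fields in~\cite{karimian}.

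Two questions remain open. We do not know whether Theorem~\ref{thm:minimal} holds for all smooth schemes when $d\ge3$. Theorem~\ref{thm:fov} also does not cover laws that are conservative and safe only in the scenes that match the recorded view exactly.

\end{document}
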